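\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{A short proof of the Lanczos error bound for spectral densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos method estimates the spectral density of a Hermitian matrix by a
Gaussian quadrature rule. Suppose that the spectrum lies in $[-1,1]$, that the
starting vector has equal weights in all eigenvectors, and that the arithmetic
is exact. Xi, Li, and Saad stated that after $m$ steps the error is at most
$4M\rho^{-2m}/(1-\rho^{-2})$ for every test function that is analytic and
bounded by $M$ in the Bernstein ellipse $E_\rho$. This paper gives a
self-contained proof based on one application of the maximum modulus principle.
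No Chebyshev coefficient is estimated and no tail is summed. The proof yields
the smaller bound $4M/(\rho^{2m}-\rho^{-2m})$, and an example attains
$4M/(\rho^{2m}+\rho^{-2m})$. We also give a short proof of the same authors'
bounds for the Chebyshev approximation of $1/\lambda$ and $1/\sqrt{\lambda}$ on
a positive interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{spectral density}, or \emph{density of states} (DOS), of an
$n\times n$ Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$
is the distribution
\begin{equation}\label{eq:dos}
\phi(t)=\frac1n\sum_{j=1}^n\delta(t-\lambda_j).
\end{equation}
It is used to count eigenvalues and to cut a spectrum into slices of similar
size, among other tasks; see \cite{LSY} for a survey. For a large matrix one
replaces $\phi$ by a distribution $\tilde\phi_{v_1}$ with $m$ nodes, obtained
from $m$ Lanczos steps with a starting vector $v_1$.

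The central convergence result of Xi, Li, and Saad \cite[Theorem~4.1]{XLS}
concerns this approximation. Let the spectrum of $A$ lie in $[-1,1]$, and let
$v_1$ be a unit vector with equal weights in all eigenvectors. For $\rho>1$ let
$E_\rho$ be the open region bounded by the ellipse with foci $\pm1$ and major
semi-axis $(\rho+\rho^{-1})/2$. If $g$ is analytic and $|g|\le M$ in $E_\rho$,
the result reads
\begin{equation}\label{eq:xls}
\bigl|\langle\phi,g\rangle-\langle\tilde\phi_{v_1},g\rangle\bigr|
\le\frac{4\rho^2M}{(\rho^2-1)\rho^{2m}}.
\end{equation}
This is the basis for their comparison of the Lanczos method with the Kernel
Polynomial Method.

The argument in \cite{XLS} expands $g$ in Chebyshev polynomials, bounds the
$k$th coefficient by $2M\rho^{-k}$ using \cite[Theorem~8.1]{Tre}, and adds up
the terms with $k\ge2m$. In the last step $\sum_{k\ge2m}\rho^{-k}$ is bounded
by $\rho^{-2m}/(1-\rho^{-2})$, although the sum equals
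$\rho^{-2m}/(1-\rho^{-1})$. The argument therefore gives \eqref{eq:xls} only up
to a factor $1+\rho^{-1}$. Ubaru, Chen, and Saad \cite{UCS} reach the
denominator $1-\rho^{-2}$ by dropping the terms of odd degree. Cortinovis and
Kressner \cite{CK} observed that this requires a symmetry which spectral
measures need not have, and they proved the version with $1-\rho^{-1}$. Later
papers \cite{LHZ,LZ} keep the two versions side by side, one for symmetric
rules and one for general rules.

The classical literature on Gaussian quadrature, surveyed in \cite{Gau},
contains bounds that need no symmetry. To our recollection, von Sydow \cite{vS}
obtained the constant in \eqref{eq:xls} for a general measure by contour
integration. We have not been able to check our proof against his text, and we
claim no priority for the inequality \eqref{eq:xls}. For $g$ real on $[-1,1]$,
Achieser's theorem on best approximation \cite{Ach} leads to the bound
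$(16/\pi)M\rho^{-2m}$, which implies \eqref{eq:xls} only for
$\rho\le(1-\pi/4)^{-1/2}\approx2.16$.

The termwise proofs have to know how large each coefficient is and which terms
may be dropped. This suggests the question: \emph{Can \eqref{eq:xls} be proved
without estimating any coefficient?} We show that it can. We place $g$ in a
family of test functions $g_z$, all bounded by $M$, and regard the quadrature
error as a function of the complex parameter $z$. The maximum modulus principle
then gives a bound smaller than \eqref{eq:xls}. The two devices involved are
familiar. Averaging over complex shifts underlies Achieser's theorem, and
dividing out a power of $z$ before applying the maximum principle is the usual
proof of the Schwarz lemma. We have not seen them combined in this way.

Section~\ref{sec:lan} contains the complete proof. Section~\ref{sec:ex} shows
by an example that the resulting constant is nearly optimal.
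Section~\ref{sec:inv}, which is independent of the other two, treats the bounds
of \cite[Theorem~2.3]{XLS} that are used for matrix pencils. We conclude in
Section~\ref{sec:conc}. Throughout, arithmetic is exact, $T_k$ is the Chebyshev
polynomial defined by $T_k(\cos\vartheta)=\cos k\vartheta$, and
$\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$.

\section{The Lanczos method for the density of states}\label{sec:lan}

\subsection{Background: The Lanczos quadrature rule}

Let $A$ be Hermitian with spectrum in $[-1,1]$, let $u_1,\dots,u_n$ be
orthonormal eigenvectors, and let $v_1=\sum_j\omega_ju_j$ be a unit vector.
After $m\ge1$ steps the Lanczos algorithm has produced a matrix $V$ with
orthonormal columns such that
\begin{equation}\label{eq:V}
Ve_1=v_1,\qquad v_1,\,Av_1,\,\dots,\,A^{m-1}v_1\in\operatorname{range}(V),
\end{equation}
together with the tridiagonal matrix $J=V^*AV$. Property \eqref{eq:V} is all
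that the proof uses. It remains true after a breakdown, whether the algorithm
stops or restarts.

Let $\theta_i$ be the eigenvalues of $J$, let $y_i$ be corresponding
orthonormal eigenvectors, and put $a_i=|e_1^Ty_i|^2$. The approximate DOS is
$\tilde\phi_{v_1}=\sum_ia_i\delta(t-\theta_i)$. We study the remainder
\begin{equation}\label{eq:R}
R(f)=v_1^*f(A)v_1-e_1^Tf(J)e_1
=\sum_j|\omega_j|^2f(\lambda_j)-\sum_ia_if(\theta_i).
\end{equation}
When $v_1$ has equal weights, that is, $|\omega_j|^2=1/n$ for all $j$, we have
$R(f)=\langle\phi,f\rangle-\langle\tilde\phi_{v_1},f\rangle$. The next lemma is
standard \cite{GM,GW}, and we include its proof for completeness.

\begin{lemma}\label{lem:R}
We have $|R(f)|\le2\|f\|_\infty$ for every bounded $f$ on $[-1,1]$, and
$R(p)=0$ for every polynomial $p$ of degree less than $2m$.
\end{lemma}

\begin{proof}
Since $\|J\|_2\le\|A\|_2\le1$, each sum in \eqref{eq:R} is a convex combination
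of values of $f$ on $[-1,1]$. This gives the first claim and $R(1)=0$. By
\eqref{eq:V}, $A^jv_1=VV^*A\,A^{j-1}v_1$ for $1\le j<m$, so by induction
$A^jv_1=VJ^je_1$ for $0\le j<m$. Hence, for $0\le i,j<m$,
\[
v_1^*A^{i+j+1}v_1=(VJ^ie_1)^*A\,(VJ^je_1)=e_1^TJ^{i+j+1}e_1 ,
\]
and the exponent $i+j+1$ takes every value from $1$ to $2m-1$.
\end{proof}

\subsection{Analysis of the approximation error}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ be Hermitian with spectrum in $[-1,1]$, let $v_1$ be a unit vector, and
let $\rho>1$. If $g$ is analytic and $|g|\le M$ in $E_\rho$, then after
$m\ge1$ Lanczos steps
\begin{equation}\label{eq:main}
|R(g)|\le\frac{4M}{\rho^{2m}-\rho^{-2m}}\le\frac{4\rho^2M}{(\rho^2-1)\rho^{2m}}.
\end{equation}
In particular, \eqref{eq:xls} holds when $v_1$ has equal weights in all
eigenvectors of $A$.
\end{theorem}

\begin{proof}
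The function $G(z)=g\bigl((z+z^{-1})/2\bigr)$ is analytic and bounded by $M$ in
the annulus $\rho^{-1}<|z|<\rho$. Since $G(z)=G(1/z)$, its Laurent series
$\sum_{k\in\mathbb Z}c_kz^k$ has $c_{-k}=c_k$. For $z$ in the annulus and
$t=\cos\vartheta$, define
\[
g_z(t)=\frac{G(ze^{i\vartheta})+G(ze^{-i\vartheta})}{2}
=c_0+\sum_{k\ge1}c_k\,(z^k+z^{-k})\,T_k(t).
\]
Then $g_1=g$ and $\|g_z\|_\infty\le M$. Apply $R$, a finite combination of
point values, term by term. By Lemma~\ref{lem:R} the terms with $k<2m$
disappear, so
\begin{equation}\label{eq:key}
R(g_z)=z^{2m}H(z)+z^{-2m}H(1/z),\qquad
H(z)=\sum_{k\ge2m}c_kR(T_k)\,z^{k-2m},
\end{equation}
and $H$ is analytic in the disk $|z|<\rho$ because $|R(T_k)|\le2$.

Fix $1<r<\rho$ and let $S$ be the maximum of $|H|$ on the disk $|z|\le r$. By
the maximum modulus principle it is attained at a point $z$ with $|z|=r$. The
points $1/z$ and $1$ lie in the same disk, so \eqref{eq:key} gives
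\[
2M\ge|R(g_z)|\ge(r^{2m}-r^{-2m})\,S
\qquad\text{and}\qquad
|R(g)|=2|H(1)|\le2S.
\]
Combining these and letting $r\to\rho$ proves the first inequality in
\eqref{eq:main}. The second holds because $\rho^{-4m}\le\rho^{-2}$.
\end{proof}

Theorem~\ref{thm:main} requires no symmetry of the spectrum or of the nodes,
and $g$ may take complex values. For fixed $\rho$, the factor multiplying
$4M\rho^{-2m}$ tends to $1$ as $m$ grows, whereas in \eqref{eq:xls} it stays
equal to $(1-\rho^{-2})^{-1}$.

We note in passing that the termwise argument can also be repaired, in the
spirit of the Hilbert space estimates of Davis \cite{Dav}. Parseval's identity
for $G$ on the circles $|z|=r<\rho$ gives $\sum_k|c_k|^2\rho^{2k}\le M^2$.
Lemma~\ref{lem:R} and the Cauchy--Schwarz inequality then give
\[
|R(g)|\le4\sum_{k\ge2m}|c_k|
\le4M\Bigl(\sum_{k\ge2m}\rho^{-2k}\Bigr)^{1/2}
=\frac{4M\rho^{-2m}}{\sqrt{1-\rho^{-2}}}.
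\]
This is a second brief proof of \eqref{eq:xls}. It does estimate and sum the
coefficients, and it leaves a factor that does not tend to $1$ with $m$.

\subsection{Generalized problems}

Consider a Hermitian pencil $(A,B)$ with $B$ positive definite and with
eigenvalues in $[-1,1]$. These are also the eigenvalues of the Hermitian matrix
$C=B^{-1/2}AB^{-1/2}$. The map $v\mapsto B^{-1/2}v$ carries the Euclidean inner
product to the $B$-inner product and carries $C$ to $B^{-1}A$. Consequently the
Lanczos algorithm for $B^{-1}A$ in the $B$-inner product, started at
$B^{-1/2}v_1$, produces the same matrix $J$ as the standard algorithm for $C$
started at $v_1$. Theorem~\ref{thm:main}, applied to $C$, thus covers the
pencil when the operations with $B$ are performed exactly.

\section{An example with nearly maximal error}\label{sec:ex}

The following example is built on the Chebyshev extreme points. It satisfies
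all the assumptions of \eqref{eq:xls}, including that of equal weights.

\begin{proposition}\label{prop:ex}
Let $m\ge1$, $n=2m$, $A=\operatorname{diag}\bigl(\cos(j\pi/m)\bigr)_{j=0}^{2m-1}$,
and $v_1=(1,\dots,1)^T/\sqrt n$. Let $g=T_{2m}$, $\rho>1$, and
$M=\sup_{E_\rho}|g|$. Then, after $m$ Lanczos steps,
\[
R(g)=\frac{4M}{\rho^{2m}+\rho^{-2m}}.
\]
\end{proposition}

\begin{proof}
From $T_k\bigl((z+z^{-1})/2\bigr)=(z^k+z^{-k})/2$ we get
$M=(\rho^{2m}+\rho^{-2m})/2$, so we must show that $R(T_{2m})=2$. The number
\[
v_1^*T_k(A)v_1=\frac1{2m}\sum_{j=0}^{2m-1}\cos\frac{kj\pi}{m}
\]
is $0$ for $0<k<2m$ and $1$ for $k=2m$. Since $2T_kT_m=T_{m+k}+T_{m-k}$,
Lemma~\ref{lem:R} gives $e_1^TT_k(J)T_m(J)e_1=0$ for $0\le k<m$.

The vector $v_1$ has nonzero components in $m+1$ distinct eigenspaces, so no
breakdown occurs and the vectors $T_k(J)e_1$, $0\le k<m$, span $\mathbb C^m$.
It follows that $T_m(J)e_1=0$. Finally, $T_{2m}=2T_m^2-1$ gives
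$e_1^TT_{2m}(J)e_1=-1$, and hence $R(T_{2m})=2$.
\end{proof}

The worst value of $|R(g)|/M$, over all $A$, $v_1$, and $g$ admitted by
Theorem~\ref{thm:main}, therefore lies between $4/(\rho^{2m}+\rho^{-2m})$ and
$4/(\rho^{2m}-\rho^{-2m})$. In particular, neither the rate $\rho^{-2m}$ nor
the leading constant $4$ can be improved.

\section{Approximating $B^{-1}$ and $B^{-1/2}$ by polynomials}\label{sec:inv}

To avoid factoring $B$, the algorithms of \cite{XLS} replace $1/\lambda$ and
$1/\sqrt\lambda$ by truncated Chebyshev expansions on an interval $[c-h,c+h]$,
$0<h<c$, that contains the spectrum of $B$. The error bounds in
\cite[Theorem~2.3]{XLS} come from Bernstein's theorem \cite[Theorem~8.2]{Tre}
and a computation of the maximum modulus on $E_\rho$. Both steps can be omitted
because the coefficients alternate in sign. Writing powers of $t$ as positive
combinations of Chebyshev polynomials and bounding the tail is an idea used in
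\cite{NR,SV}.

\begin{theorem}\label{thm:inv}
Let $0<h<c$ and $\alpha>0$, and let $f_k$ be the Chebyshev expansion of
$f(t)=(c+ht)^{-\alpha}$ truncated at degree $k\ge0$. If $\rho>1$ and
$x=(\rho+\rho^{-1})/2<c/h$, then
\[
\|f-f_k\|_\infty\le\frac{2\rho^{-k-1}}{(c-hx)^{\alpha}}.
\]
\end{theorem}

\begin{proof}
The binomial series of $f(-t)=(c-ht)^{-\alpha}$ has nonnegative coefficients
and converges at $t=x$. Each power of $t$ is a nonnegative combination of
Chebyshev polynomials, because $2tT_i=T_{i+1}+T_{|i-1|}$. Regrouping gives
$f(-t)=\sum_ib_iT_i(t)$ with $b_i\ge0$. This is valid at $t=x$, where all terms
are nonnegative, and uniformly on $[-1,1]$, where $|T_i(t)|\le1\le T_i(x)$. The
Chebyshev coefficients of $f$ are thus $(-1)^ib_i$. Since $T_i(x)\ge\rho^i/2$,
\[
\|f-f_k\|_\infty\le\sum_{i>k}b_i\le2\rho^{-k-1}\sum_{i\ge0}b_iT_i(x)
=2\rho^{-k-1}f(-x).\qedhere
\]
\end{proof}

The choices $\alpha=1/2$ and $\alpha=1$ give the two inequalities of
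\cite[Theorem~2.3]{XLS}, with the factor $1/(\rho-1)$ replaced by the smaller
factor $1/\rho$.

\section{Conclusion}\label{sec:conc}

The Lanczos error bound for spectral densities rests on two properties of the
remainder: its norm is at most $2$, and it annihilates polynomials of degree
less than $2m$. The identity \eqref{eq:key} and the maximum modulus principle
turn these into a bound that contains \eqref{eq:xls} and is optimal up to the
factor $(1+\rho^{-4m})/(1-\rho^{-4m})$. The same proof applies to any
quadrature rule for a probability measure on $[-1,1]$ that has nodes in
$[-1,1]$, has nonnegative weights, and is exact to degree $2m-1$. As in
\eqref{eq:xls}, only the quadrature error is bounded. Rounding errors, and the
sampling error incurred when random vectors replace a vector with equal
weights, require separate estimates.

\end{document}
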